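# A CUBE-ROOT LAW FOR WORKING SET METHODS WITH SPARSE ITERATES, WITH APPLICATION TO SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized working set method (RWS) is developed for minimizing a smooth convex function of $n$ variables subject to continuous knapsack constraints. Each iteration adds a few variables to the working set and solves the restricted problem exactly. With high probability, if the first $k$ iterates have at most $h$ nonzero components, then the error is $O(h^2\log^4 n/k^3)$ apart from an exponentially decaying term. This bound fails for purely greedy selection. The method is applied to support vector machines with a normalized positive semidefinite kernel and penalty $C\ge1$. Suppose that the solution has at most $s$ support vectors and that every subproblem containing a given set of at most $s$ points has at most $h\ge s$ support vectors. Then relative accuracy $\epsilon$ in the dual objective is reached with

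$$n\cdot\min\{n,\ sC/\epsilon,\ (sh^2C/\epsilon)^{1/3},\ sh\}$$

kernel evaluations, up to logarithmic factors. When $\epsilon\le10^{-4}$ and both $s$ and $C/\epsilon$ exceed an absolute constant, a lower bound that matches up to logarithmic factors holds for all randomized algorithms that access the data only through the kernel.

**Key words.** working set methods, knapsack constraints, random sampling, sparsity, query complexity, support vector machines

**AMS subject classifications.** 90C06, 90C25, 90C60, 68W20

## 1. Introduction.

This paper concerns the number of variables that a working set method must bring into play in order to solve

$$\min\ f(\mathbf x)\quad\text{subject to }\mathbf x\in\mathcal F=\{\mathbf x\in\mathbb R^n:\ \mathbf 0\le\mathbf x\le\mathbf u,\ \ \mathbf a^{\mathsf T}\mathbf x=b\}.\tag{1.1}$$

Throughout, $n\ge2$, $0<u_i\le\infty$, and $a_i\in\{-1,0,1\}$. Any continuous knapsack constraint with finite lower bounds takes this form after the variables are translated and scaled. The function $f$ is convex on $\mathbb R^n$, its level sets in $\mathcal F\neq\emptyset$ are bounded, and its gradient $\mathbf g$ satisfies, for some $L>0$,

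$$\|\mathbf g(\mathbf x)-\mathbf g(\mathbf y)\|_\infty\le L\|\mathbf x-\mathbf y\|_1\quad\text{for all }\mathbf x,\mathbf y\in\mathbb R^n.\tag{1.2}$$

The main example is the dual support vector machine (SVM) problem

$$\min\ \tfrac12\mathbf x^{\mathsf T}\mathbf A\mathbf x-\mathbf 1^{\mathsf T}\mathbf x\quad\text{subject to }\mathbf a^{\mathsf T}\mathbf x=0,\quad\mathbf 0\le\mathbf x\le C\mathbf 1,\tag{1.3}$$

where $a_i=\pm1$ and $A_{ij}=a_ia_j\langle\boldsymbol\phi_i,\boldsymbol\phi_j\rangle$. The feature vectors are normalized so that $\|\boldsymbol\phi_i\|\le1$, and hence we can take $L=1$. Each entry of $\mathbf A$ costs one kernel evaluation. If $f^*$ is the optimal value, then a feasible $\mathbf x$ with $f(\mathbf x)-f^*\le\epsilon|f^*|$ is called an *$\epsilon$-solution* of (1.3).

Gonzalez-Lima, Hager, and Zhang [12] solve (1.3) by applying an affine-scaling method on a sequence of small subspaces. In [12, section 10] they suggest why such schemes succeed: if the iterates stay about as sparse as the solution, then many columns of $\mathbf A$ are never computed. They do not quantify the saving. Checking a solution with $s$ nonzero components takes $s$ columns (see [5]), and the question is how many it takes to find one.

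Two lines of work give upper bounds. Greedy and Frank–Wolfe methods [9, 11, 13, 17, 18] have error $O(1/k)$ after $k$ columns. For (1.3), this type of analysis leads to $O(sC/\epsilon)$ columns. The rate $1/k$ cannot be improved in general [9, 13], but in the standard examples the $k$th iterate has about $k$ nonzero components. Clarkson's sampling algorithms [6, 8], applied to SVMs in [3], do exploit sparse subproblems. If all subproblem solutions have at most $h$ nonzero components, then their analysis gives $O(s\log n)$ expected rounds, each using up to $h$ columns to test optimality. Accelerated methods achieve the rate $1/k^2$ in gradient evaluations, and Garber [10] combines this rate with sparse updates under a complementarity condition.

We show that sparse iterates permit the rate $1/k^3$. Our algorithm, denoted RWS, minimizes $f$ over a working set and then enlarges the set in two ways. It adds the most promising index for each value of $a_i$. It also draws at random an index that violates the optimality conditions, favoring those that have often been violators before. The iteration uses no knowledge of $L$, $s$, or $h$. For (1.3), with $\rho=C/\epsilon$, the number of columns that it needs is, up to logarithmic factors, at most

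$$\Phi=\min\{n,\ s\rho,\ (sh^2\rho)^{1/3},\ sh\}.\tag{1.4}$$

Here $C\ge1$, and the bound $h$ is assumed for all subproblems that contain the initial working set. The second and fourth terms correspond to the earlier approaches. The third term improves on both whenever $h/s<\rho<hs^2$. For example, when $h=s=\rho$ and $n\ge s^2$, it reduces the count from $s^2$ to $s^{4/3}$.

We also prove that the cube root is sharp. If $\epsilon\le10^{-4}$ and $s$ and $\rho$ exceed an absolute constant, then every randomized algorithm that sees the data only through $\mathbf A$ must read $\Omega(n\Phi/\log s)$ entries on some problem of this class. Thus for $h=s$ the worst-case number of kernel evaluations is, up to logarithmic factors,

$$ns\,(C/\epsilon)^{1/3},$$

until this quantity reaches $ns^2$ or $n^2$. These results count kernel evaluations. The arithmetic spent on the subproblems is not included.

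The exponent can be explained as follows. Let $\mathbf x^*$ be a solution and put $D=\|\mathbf x^*\|_1$. The error $\Delta$ is at most the largest violation times the mass that $\mathbf x^*$ places on the violators. Over $k$ iterations, the greedy choices bring the first factor down to about $\sqrt{L\Delta/k}$. The random choices ensure that no index is a violator more than $H=O(h\log^2n)$ times, so the second factor averages at most $DH/k$. The relation $\Delta\lesssim\sqrt{L\Delta/k}\cdot DH/k$ gives $\Delta\lesssim LD^2H^2/k^3$.

Several ingredients come from earlier work. Reweighting violators is Clarkson's idea [8], and Assadi [2] uses it to obtain approximate matchings. Growing a set by randomized rounding of multiplicative weights is familiar from online covering; see [1]. The lower bound starts from Nesterov's tridiagonal quadratic [16], and lower bounds based on hidden kernel entries appear in [7]. An exponent of the same type occurs in the complexity of matrix games [14, 15], where one query is a product with the entire data matrix. To our knowledge, the $1/k^3$ rate in the number of activated variables and its optimality have not appeared in the literature.

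Section 2 states the algorithm and two deterministic estimates, and section 3 analyzes the random draws. The rate for convex functions is proved in section 4, and section 5 treats strongly convex functions. Section 6 gives the upper bound for SVMs, for both the dual and the primal problem. The lower bound is proved in section 7. Section 8 shows that the random draws cannot simply be omitted.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $t^+$ is the positive part of $t$. We write $x_{ki}$ for component $i$ of $\mathbf x_k$ and $\mathbf g_k$ for $\mathbf g(\mathbf x_k)$. For a vector $\mathbf p$ and an index set $\mathcal V$, let $p(\mathcal V)=\sum_{i\in\mathcal V}p_i$. We fix a solution $\mathbf x^*$ of (1.1) with at most $s$ nonzero components and set

$$D=\|\mathbf x^*\|_1,\qquad C=\min_iu_i,\qquad\Delta_k=f(\mathbf x_k)-f^*,\qquad\delta_k=\Delta_k-\Delta_{k+1},$$

with $1/\infty=0$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ in sections 2–8 are absolute.

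## 2. The RWS algorithm.

The *subproblem* for an index set $\mathcal W$ is

$$\min\ f(\mathbf x)\quad\text{subject to }\mathbf x\in\mathcal F,\quad x_i=0\text{ for }i\notin\mathcal W.\tag{2.1}$$

A point $\mathbf x$ feasible in (2.1) is a solution if and only if there is a multiplier $\mu$ such that $\mathbf r=\mu\mathbf a-\mathbf g(\mathbf x)$ satisfies

$$r_i(t-x_i)\le0\quad\text{for all }i\in\mathcal W\text{ and all real }t\in[0,u_i].\tag{2.2}$$

> **Randomized Working Set Method (RWS)**
>
> Fix an integer $m\ge1$ and a set $\mathcal W_1$ whose subproblem is feasible. Set $p_{1i}=1/n$ for all $i$. For $k=1,2,\ldots$:
>
> *Step 1.* Compute a solution $\mathbf x_k$ and a multiplier $\mu_k$ of the subproblem for $\mathcal W_k$. Set $\mathbf r_k=\mu_k\mathbf a-\mathbf g_k$.
>
> *Step 2.* Form the set of violators $\mathcal V_k=\{i\notin\mathcal W_k:r_{ki}>0\}$. Terminate if it is empty.
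>
> *Step 3.* For each value taken by $a_i$ outside $\mathcal W_k$, select an index $i\notin\mathcal W_k$ with that value for which $g_{ki}$ is smallest.
>
> *Step 4.* Let $q_{ki}=p_{ki}/p_k(\mathcal V_k)$ for $i\in\mathcal V_k$ and $q_{ki}=0$ otherwise. Draw $m$ indices independently from the distribution $\mathbf q_k$, and set $\mathbf p_{k+1}=\mathbf p_k+m\mathbf q_k$.
>
> *Step 5.* Obtain $\mathcal W_{k+1}$ by adding the indices from steps 3 and 4 to $\mathcal W_k$.

The basic choice is $m=1$. The working sets are nested, so $\delta_k\ge0$. If $f$ is quadratic, then the first $k$ iterations use only the Hessian columns indexed by $\mathcal W_k$. Define

$$R_k=\max_{i\in\mathcal V_k}r_{ki},\qquad D_k=\sum_{i\in\mathcal V_k}x_i^*,$$

with $R_k=0$ if $\mathcal V_k$ is empty. The product of these two quantities bounds the error.

**Proposition 2.1.** *At every iteration, $\Delta_k\le R_kD_k$. In particular, RWS terminates only at a solution of* (1.1).

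*Proof.* By convexity and the identity $\mathbf a^{\mathsf T}(\mathbf x_k-\mathbf x^*)=0$,

$$\Delta_k\le\mathbf g_k^{\mathsf T}(\mathbf x_k-\mathbf x^*)=\mathbf r_k^{\mathsf T}(\mathbf x^*-\mathbf x_k).$$

The terms with $i\in\mathcal W_k$ are nonpositive by (2.2). The other terms equal $r_{ki}x_i^*$, and their sum is at most $R_kD_k$. □

We will use the standard inequality

$$f(\mathbf x)\ge f(\mathbf y)+\mathbf g(\mathbf y)^{\mathsf T}(\mathbf x-\mathbf y)+\frac1{2L}\|\mathbf g(\mathbf x)-\mathbf g(\mathbf y)\|_\infty^2.\tag{2.3}$$

It holds because $\mathbf y$ minimizes $\mathbf z\mapsto f(\mathbf z)-\mathbf g(\mathbf y)^{\mathsf T}\mathbf z$ over $\mathbb R^n$, while by (1.2) a step from $\mathbf x$ along one coordinate lowers this function by at least the last term in (2.3).

Because of the equality constraint, a large violation need not produce a large decrease in $f$. However, a small decrease forces the *next* violation to be small.

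**Proposition 2.2.** *If iteration $k+1$ is reached, then $R_{k+1}\le\sqrt{8L\delta_k}+\delta_k/C$.*

*Proof.* Let $\zeta=\|\mathbf g_k-\mathbf g_{k+1}\|_\infty$. By (2.3) and the equality constraint,

$$\delta_k\ge\sum_{i\in\mathcal W_{k+1}}r_{k+1,i}(x_{k+1,i}-x_{ki})+\frac{\zeta^2}{2L}.$$

Every term of the sum is nonnegative by (2.2). Hence $\zeta\le\sqrt{2L\delta_k}$. If $i\in\mathcal W_{k+1}\setminus\mathcal W_k$ and $r_{k+1,i}>0$, then $x_{ki}=0$ and, by (2.2), $x_{k+1,i}=u_i\ge C$. It follows that $r_{k+1,i}\le\delta_k/C$ for every $i\in\mathcal W_{k+1}\setminus\mathcal W_k$.

Now let $j\in\mathcal V_{k+1}$. Since $j\notin\mathcal W_k$, step 3 of iteration $k$ selected an index $i$ with $a_i=a_j$ and $g_{ki}\le g_{kj}$. Therefore

$$r_{k+1,j}=r_{k+1,i}+g_{k+1,i}-g_{k+1,j}\le\delta_k/C+2\zeta.\qquad\square$$

## 3. Sampling properties.

This section bounds the number of times that one index can be a violator. Let $\mathcal S_k$ be the support of $\mathbf x_k$. We first observe that $\mathcal S_k$ nearly determines $\mathcal V_k$.

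**Proposition 3.1.** *For each index set $\mathcal S$ there is a family $\mathfrak V(\mathcal S)$ of at most $2n+1$ sets, independent of the run of the algorithm, such that $\mathcal V_k\in\mathfrak V(\mathcal S_k)$ for all $k$.*

*Proof.* If the subproblem for $\mathcal S$ is infeasible, take the empty family. Otherwise, let $\mathbf x$ and $\mathbf y$ be two of its solutions. Then $f(\mathbf x)=f(\mathbf y)$ and $\mathbf g(\mathbf y)^{\mathsf T}(\mathbf x-\mathbf y)\ge0$, so (2.3) gives $\mathbf g(\mathbf x)=\mathbf g(\mathbf y)$. Call this common gradient $\mathbf g^{\mathcal S}$, and let $\mathfrak V(\mathcal S)$ consist of the sets

$$\{i\notin\mathcal S:\ \mu a_i>g_i^{\mathcal S}\},\qquad\mu\in\mathbb R.$$

There are at most $n$ breakpoints in $\mu$, and hence at most $2n+1$ such sets. The point $\mathbf x_k$ solves the subproblem for $\mathcal S_k$. By (2.2), $r_{ki}\le0$ on $\mathcal W_k\setminus\mathcal S_k$. Thus $\mathcal V_k=\{i\notin\mathcal S_k:r_{ki}>0\}\in\mathfrak V(\mathcal S_k)$. □

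Next, a set that has accumulated much weight is unlikely to have escaped all the draws.

**Proposition 3.2.** *With probability at least $1-1/n$,*

$$p_k(\mathcal V_k)\le(|\mathcal S_k|+2)\ln n+3\quad\text{at every iteration }k.\tag{3.1}$$

*Proof.* Fix a set $\mathcal V$. Define $Z_k=\exp(p_k(\mathcal V)-p_1(\mathcal V))$ if $\mathcal V\cap\mathcal W_k=\emptyset$, and $Z_k=0$ otherwise. After termination, $Z_k$ is held constant.

Condition on everything that precedes the draws of iteration $k$. This determines $\mathbf q_k$ and $\mathbf p_{k+1}$. The draws all miss $\mathcal V$ with probability

$$(1-q_k(\mathcal V))^m\le\exp(-mq_k(\mathcal V))=\exp(p_k(\mathcal V)-p_{k+1}(\mathcal V)).$$

Hence $Z_k$ is a nonnegative supermartingale with $Z_1\le1$. By the maximal inequality, the probability that some $Z_k$ reaches $e^y$ is at most $e^{-y}$.

Apply this to every $\mathcal S$ and every $\mathcal V\in\mathfrak V(\mathcal S)$, with $y=(|\mathcal S|+2)\ln n+2$. The total failure probability is at most

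$$\sum_{t=0}^n\frac{n^t}{t!}\cdot\frac{2n+1}{e^2n^{t+2}}\le\frac{2n+1}{en^2}\le\frac1n.$$

If no failure occurs, then (3.1) follows from Proposition 3.1, since $\mathcal V_k\cap\mathcal W_k=\emptyset$ and $p_1(\mathcal V_k)\le1$. □

For an integer $h\in[1,n]$, define

$$P=(h+2)\ln n+3,\qquad H=1+(1+P/m)\ln(nP).\tag{3.2}$$

If $m=1$, then $h\le H=O(h\log^2n)$. If $m\ge P$, then $H=O(\log n)$.

**Lemma 3.3.** *Suppose that* (3.1) *holds and that $\mathbf x_1,\ldots,\mathbf x_K$ each have at most $h$ nonzero components. Then every index lies in at most $H$ of the sets $\mathcal V_1,\ldots,\mathcal V_K$.*

*Proof.* Whenever $i\in\mathcal V_k$, step 4 multiplies its weight by $1+m/p_k(\mathcal V_k)\ge1+m/P$. If iteration $k\le K$ is the $t$th at which $i$ is a violator, then

$$n^{-1}(1+m/P)^{t-1}\le p_{ki}\le p_k(\mathcal V_k)\le P.$$

Since $\ln(1+m/P)\ge m/(m+P)$, we obtain $t\le H$. □

## 4. Global convergence rate.

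We now combine the estimates of the last two sections. The event (3.1) does not depend on $h$, so $h$ in the next theorem may be taken to be the largest support observed during the run.

**Theorem 4.1.** *On the event* (3.1)*, which has probability at least $1-1/n$, the following holds for all $K$, $h$, and $E>0$. Suppose that $\mathbf x_1,\ldots,\mathbf x_K$ each have at most $h$ nonzero components and that $\Delta_K>E$. Then, with $J=\lceil\log_2(\Delta_1/E)\rceil$ and $H$ given by* (3.2),

$$K\le16\left(\frac{LD^2H^2}{E}\right)^{1/3}+J+\sqrt{\frac{2JDH}{C}}.\tag{4.1}$$

*In addition,*

$$K\le\frac{64LD^2}{E}+J+\frac{2JD}{C}\qquad\text{and}\qquad K\le sH.\tag{4.2}$$

*Proof.* By Lemma 3.3,

$$\sum_{k=1}^KD_k\le DH.\tag{4.3}$$

Set $E_j=2^jE$. For $0\le j<J$, let *phase $j$* consist of the iterations $k\le K$ with $E_j<\Delta_k\le2E_j$. These phases are intervals that partition $\{1,\ldots,K\}$. Discard the first iteration of each nonempty phase, at most $J$ iterations in all. For the remaining iterations of phase $j$, telescoping gives

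$$\sum_k\delta_{k-1}\le E_j.\tag{4.4}$$

By Propositions 2.1 and 2.2, each of them satisfies

$$E_j<D_k\left(\sqrt{8L\delta_{k-1}}+\delta_{k-1}/C\right).$$

Hence at least one of the following holds:

$$\text{(a)}\quad\delta_{k-1}D_k^2\ge\frac{E_j^2}{32L},\qquad\qquad\text{(b)}\quad\delta_{k-1}D_k\ge\frac{CE_j}{2}.$$

Let $N_j$ count the remaining iterations of phase $j$ that satisfy (a). Summing over them and using Hölder's inequality, we have

$$N_j\left(\frac{E_j^2}{32L}\right)^{1/3}\le\sum_k\delta_{k-1}^{1/3}D_k^{2/3}\le\Big(\sum_k\delta_{k-1}\Big)^{1/3}\Big(\sum_kD_k\Big)^{2/3}.$$

By (4.4), this implies

$$N_j\le\left(\frac{32L}{E_j}\right)^{1/3}\Big(\sum_{k\text{ in phase }j}D_k\Big)^{2/3}.\tag{4.5}$$

Insert (4.3) and sum over $j$. Since $32^{1/3}/(1-2^{-1/3})<16$, the total is at most the first term in (4.1).

Let $N'$ count the remaining iterations, over all phases, that satisfy (b). If $C=\infty$, there are none. Otherwise, write $j(k)$ for the phase of $k$. The Cauchy–Schwarz inequality, (4.3), and (4.4) give

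$$N'\sqrt{C/2}\le\sum_k\sqrt{\frac{\delta_{k-1}}{E_{j(k)}}}\sqrt{D_k}\le\sqrt{JDH}.$$

This proves (4.1).

For the first bound in (4.2), use $D_k\le D$ in (a) and (b). By (4.4), phase $j$ then has at most $32LD^2/E_j$ remaining iterations of type (a) and at most $2D/C$ of type (b). For the second bound, Proposition 2.1 shows that each of $\mathcal V_1,\ldots,\mathcal V_K$ meets the support of $\mathbf x^*$. Lemma 3.3 then gives $K\le sH$. □

*Remark.* Let $E$ increase to $\Delta_K>0$. One of the three terms in (4.1) is at least $K/3$, so

$$\Delta_K\le\max\left\{\frac{48^3LD^2H^2}{K^3},\ 2^{1-\chi}\Delta_1\right\},\qquad\chi=\min\left\{\frac K3,\ \frac{CK^2}{18DH}\right\}.\tag{4.6}$$

For $m=1$, the first term is $O(LD^2h^2\log^4n/K^3)$. For $m\ge P$, it is $O(LD^2\log^2n/K^3)$.

*Remark.* The proof of (4.1) uses step 4 only through (4.3). If step 4 instead adds all the violators, in the spirit of chunking [4], then the sets $\mathcal V_k$ are disjoint. In that case (4.1) and (4.6) hold deterministically with $H=1$ and no sparsity assumption, although the working sets may be large.

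## 5. Convergence for strongly convex functions.

If $f$ is strongly convex on $\mathcal F$, then there is a $\gamma>0$ such that

$$f(\mathbf x)-f^*\ge\gamma\|\mathbf x-\mathbf x^*\|^2\quad\text{for all }\mathbf x\in\mathcal F.\tag{5.1}$$

For strongly convex problems without constraints, the analysis of fully corrective greedy selection in [17] gives $O(sL/\gamma)$ iterations for each halving of the error. We use the same device of estimating the part of $\mathbf x^*$ outside the working set, and obtain the cube root of $L/\gamma$.

**Theorem 5.1.** *If* (5.1) *and the hypotheses of Theorem* 4.1 *hold, then*

$$K\le4J\left(\frac{sH^2L}{\gamma}\right)^{1/3}+J+\sqrt{\frac{2JDH}{C}}.$$

*Proof.* Let $k_0$ be the first iteration of phase $j$. Since $\mathbf x_{k_0}$ vanishes outside $\mathcal W_{k_0}$, (5.1) gives

$$\sum_{i\notin\mathcal W_{k_0}}x_i^*\le\sqrt s\,\|\mathbf x_{k_0}-\mathbf x^*\|\le\sqrt{2sE_j/\gamma}.$$

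All violators in phase $j$ lie outside $\mathcal W_{k_0}$. By Lemma 3.3, the sum in (4.5) is therefore at most $H\sqrt{2sE_j/\gamma}$. Hence $N_j\le4(sH^2L/\gamma)^{1/3}$. The other iterations are counted as before. □

Neither strict complementarity nor uniqueness of the multiplier is needed here.

## 6. Application to support vector machines.

For integers $1\le s\le h\le n$ and for $C\ge1$, let $\mathcal K(n,s,h,C)$ be the class of problems (1.3), each supplied with a set $\mathcal W_1$ of at most $s$ indices, such that

1. some optimal solution has at most $s$ nonzero components;
2. for each $\mathcal W\supseteq\mathcal W_1$, every solution of (2.1) has at most $h$ nonzero components.

The set $\mathcal W_1$ may be empty. Recall that $\rho=C/\epsilon$ and that $\Phi$ is defined in (1.4).

**Theorem 6.1.** *Let $0<\epsilon<1$, and apply RWS with $m=1$ to a problem in $\mathcal K(n,s,h,C)$. On the event* (3.1)*, and hence with probability at least $1-1/n$, it reaches an $\epsilon$-solution after computing $O(\Phi\log^2n)$ columns of $\mathbf A$.*

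*Proof.* The function $t\mapsto f(t\mathbf x^*)$ is minimized over $[0,1]$ at $t=1$. Thus $0\le\mathbf x^{*\mathsf T}\mathbf A\mathbf x^*\le\mathbf 1^{\mathsf T}\mathbf x^*=D$, which gives

$$D/2\le|f^*|\le D\le sC.\tag{6.1}$$

Since $\mathbf 0$ is feasible in every subproblem, $\Delta_1\le|f^*|$. If $\mathbf x_1$ is an $\epsilon$-solution, then $s\le\Phi$ columns suffice. Otherwise $f^*\ne0$. Put $E=\epsilon|f^*|$, and let $K$ be the last iteration with $\Delta_K>E$. By (6.1), $D^2/E\le2s\rho$ and $D/C\le s$. Also $J\le1+\log_2\rho=O(\rho^{1/3})$ because $C\ge1$.

Since $s\le H$, we have $\sqrt{sH}\le(sH^2)^{1/3}$. Theorem 4.1 with $L=1$ now yields

$$K=O\big(\min\{s\rho,\ (sH^2\rho)^{1/3},\ sH\}\big).$$

The $\epsilon$-solution $\mathbf x_{K+1}$ uses at most $\min\{n,s+3K\}$ columns, and $H=O(h\log^2n)$. □

*Remark.* The argument for (6.1) shows that any subproblem solution satisfies $\mathbf 1^{\mathsf T}\mathbf x\le2|f(\mathbf x)|\le2sC$. At most $2s$ of its components can therefore equal $C$. Only components strictly between the bounds can make $h$ much larger than $s$.

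The same number of columns also produces a nearly optimal classifier. The primal SVM objective is

$$\Psi(\mathbf w,\mu)=\tfrac12\|\mathbf w\|^2+C\sum_{i=1}^n\big(1-a_i(\langle\mathbf w,\boldsymbol\phi_i\rangle-\mu)\big)^+,$$

and by quadratic programming duality its minimum is $|f^*|$.

**Theorem 6.2.** *In the setting of Theorem* 6.1 *and on the event* (3.1)*, $O(\Phi\log^2n)$ columns suffice to compute $\mu$ and a linear combination $\mathbf w$ of the $\boldsymbol\phi_i$ such that $\Psi(\mathbf w,\mu)\le|f^*|/(1-\epsilon)^2$.*

*Proof.* Let $\mathbf w_k=\sum_ia_ix_{ki}\boldsymbol\phi_i$, so that $r_{ki}=1-a_i(\langle\mathbf w_k,\boldsymbol\phi_i\rangle-\mu_k)$. By (2.2), $Cr_{ki}^+=x_{ki}r_{ki}$ on $\mathcal W_k$. Hence

$$\tfrac12\|\mathbf w_k\|^2+C\sum_{i\in\mathcal W_k}r_{ki}^+=-f(\mathbf x_k)\le|f^*|.\tag{6.2}$$

If RWS terminates at iteration $k$, then the left side equals $\Psi(\mathbf w_k,\mu_k)$, and we are done. Termination occurs within $sH+2$ iterations: (4.2) bounds the number of nonoptimal iterates, and $\Delta_k=0$ implies $R_{k+1}=0$ by Proposition 2.2.

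Once an $\epsilon$-solution has been reached, continue until termination or for

$$M=\big\lceil\min\{16s\rho,\ 4(sH^2\rho)^{1/3}\}\big\rceil$$

more iterations, whichever comes first. The column count remains $O(\Phi\log^2n)$. Suppose that the method does not terminate, and let all sums over $k$ refer to these $M$ iterations. By (6.1), $\sum_k\delta_{k-1}\le\epsilon sC$. Proposition 2.2 and the Cauchy–Schwarz inequality give $\sum_kR_k\le\epsilon(\sqrt{8Ms\rho}+s)$. Therefore

$$\eta:=\frac{\min\{H,M\}}{\sum_k1/R_k}\le\epsilon\,\frac{\min\{H,M\}(\sqrt{8Ms\rho}+s)}{M^2}\le\epsilon.$$

To check the last inequality, bound the minimum by $M$ if $M\ge16s\rho$. Otherwise bound it by $H$, and use $M\ge4(sH^2\rho)^{1/3}$ and $s\le H$.

Let $(\bar{\mathbf w},\bar\mu)$ be the convex combination of the pairs $(\mathbf w_k,\mu_k)$ with weights $\alpha_k$ proportional to $1/R_k$. Put $\xi_i=\sum_{k:\,i\in\mathcal W_k}\alpha_kr_{ki}^+$. By Lemma 3.3,

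$$1-a_i(\langle\bar{\mathbf w},\boldsymbol\phi_i\rangle-\bar\mu)\le\xi_i+\sum_{k:\,i\in\mathcal V_k}\alpha_kR_k\le\xi_i+\eta\le\xi_i+\epsilon.$$

Thus the $i$th hinge loss at $(\mathbf w,\mu)=(\bar{\mathbf w},\bar\mu)/(1-\epsilon)$ is at most $\xi_i/(1-\epsilon)$. Averaging (6.2) gives $\frac12\|\bar{\mathbf w}\|^2+C\sum_i\xi_i\le|f^*|$, and the result follows. □

## 7. A lower bound for all algorithms.

In this section an algorithm is given the labels, the set $\mathcal W_1$, and all parameters. It may read entries of $\mathbf A$ adaptively, use randomness, and perform unlimited computation.

The hard problems consist of chains of groups of points. In each group, one point can carry a large coefficient, but only together with a hidden partner. An accurate solution identifies many of these points. On the other hand, a subproblem solution dies out after passing a few groups whose pair is missing, and this keeps all subproblems sparse.

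Let $C\ge1$ and $0<\epsilon\le10^{-4}$. Let $\nu,T\ge1$ and $\ell\ge2^{20}$ be integers such that, with $G=\nu T$,

$$6G\le s,\qquad6G+\nu\ell\log_2(2T+1)\le h,\qquad2G\ell+8G\le n,\qquad20000\,\ell T^2\le\rho.\tag{7.1}$$

Set $\theta=1/(2T)$ and $\sigma=\sqrt{20000\,\epsilon C/\ell}$. Then

$$\sigma\ell T\le C,\qquad G\ell\sigma^2\le2GC.\tag{7.2}$$

The indices are divided into $G\ell$ *candidates*, $2G$ *anchors*, $2G$ *slack points*, and a *pool* containing the remaining $N$ indices. By (7.1), $N\ge n/2\ge2G$. The candidates are labeled $(c,t,j)$, where $1\le c\le\nu$ is the chain, $1\le t\le T$ is the position in the chain, and $1\le j\le\ell$. Those with a common $(c,t)$ form a *group*.

A *configuration* assigns to each group a *distinguished* candidate $j(c,t)$ and a *partner* $i(c,t)$ in the pool, with distinct groups having distinct partners. All other candidates and pool indices are called *ordinary*. Take an orthonormal system of vectors $\mathbf z_{ct}$, $\mathbf e_{ctj}$, $\mathbf e_i$, put $\mathbf z_{c0}=\mathbf 0$, and define

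$$\mathbf v_{ctj}=\frac{\mathbf z_{ct}-\mathbf z_{c,t-1}}{\sqrt\ell}+\mathbf e_{ctj},\qquad\mathbf w_0=\sigma\sqrt\ell\sum_{c,t}(1-t\theta)\mathbf z_{ct}.$$

For a pool index, let $\mathbf v_i=-\mathbf e_{c,t,j(c,t)}$ if $i=i(c,t)$, and $\mathbf v_i=\mathbf e_i$ if $i$ is ordinary. The SVM data are as follows.

| Index | Label $a_i$ | Feature vector $\boldsymbol\phi_i$ |
|---|---|---|
| candidate or pool | $+1$ | $\mathbf v_i/\sqrt2$ |
| slack point | $+1$ | $\mathbf 0$ |
| anchor | $-1$ | $\mathbf w_0/(2\sqrt2\,GC)$ |

By (7.2), $\|\mathbf w_0\|^2\le2GC$, so all feature vectors have norm at most 1. The set $\mathcal W_1$ consists of the anchors and the slack points.

Define $F(\mathbf x)=\frac12\|\sum_ix_i\mathbf v_i-\mathbf w_0\|^2$, where the sum runs over the candidates and the pool. For a feasible $\mathbf x\ne\mathbf 0$, write the sum of the anchor components as $2GC\tau$, where $0<\tau\le1$. The equality constraint gives

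$$f(\mathbf x)=\tfrac12\tau^2F(\mathbf x/\tau)-4GC\tau.\tag{7.3}$$

Within a fixed chain $c$, we use the notation

$$y_t=\sum_jx_{ctj},\qquad y_{T+1}=0,\qquad\psi_t=\frac{y_t-y_{t+1}}{\sigma\ell}\quad(1\le t\le T),\qquad\psi_0=1.$$

The coefficient of $\mathbf z_{ct}$ in $\sum_ix_i\mathbf v_i-\mathbf w_0$ is $\sigma\sqrt\ell(\psi_t-1+t\theta)$. Consequently,

$$\frac{\partial F}{\partial x_{ctj}}=\sigma(\psi_t-\psi_{t-1}+\theta)+\pi_{ctj},\tag{7.4}$$

where $\pi_{ctj}=x_{ctj}$ for an ordinary candidate and $\pi_{ctj}=x_{ctj}-x_{i(c,t)}$ for the distinguished one.

**Lemma 7.1.** *For every configuration, the problem belongs to $\mathcal K(n,s,h,C)$, and $f^*=-4GC$.*

*Proof.* Fix $\mathcal W\supseteq\mathcal W_1$. We first study a minimizer $\mathbf x$ of $F$ over the nonnegative vectors supported on the candidates and pool indices in $\mathcal W$. One exists because $F$ is a convex quadratic that is bounded below.

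Call a group *complete* if $\mathcal W$ contains both its distinguished candidate and its partner. At the minimizer, ordinary pool components vanish, and a partner in $\mathcal W$ has the same value as its distinguished candidate. Thus the partner of an incomplete group has value zero. Moreover, $\pi_{ctj}=0$ for the distinguished candidate of a complete group, and $\pi_{ctj}=x_{ctj}$ in all other cases.

In a complete group, optimality for the distinguished candidate gives $\psi_t-\psi_{t-1}+\theta\ge0$. A positive ordinary component would then have a positive derivative (7.4), which is impossible. Hence a complete group and its partner contribute at most two nonzero components.

If $y_t>0$, then (7.4) vanishes at the largest component of the group. This gives $\psi_{t-1}\ge\psi_t+\theta$. If the group is also incomplete, then that component has $\pi_{ctj}\ge y_t/\ell\ge\sigma\psi_t$, and so

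$$\psi_{t-1}+\theta\ge2(\psi_t+\theta).\tag{7.5}$$

In a chain that is not identically zero, let $t_0$ be the last position with $y_{t_0}>0$. Then $\psi_{t_0}>0$. Backward induction shows that $y_t>0$ for all $t\le t_0$ and that

$$1=\psi_0>\psi_1>\cdots>\psi_{t_0}>0.$$

It follows that $y_t\le\sigma\ell T\le C$. By (7.5), the chain has at most $\log_2((1+\theta)/\theta)=\log_2(2T+1)$ incomplete groups with $y_t>0$. Thus $\mathbf x$ has at most $2G+\nu\ell\log_2(2T+1)$ nonzero components. Each is at most $C$, and their sum is at most $2GC$.

Let $F_{\mathcal W}$ be the minimum just studied. Then $F_{\mathcal W}\le F(\mathbf 0)\le GC$. By (7.3), the objective of the SVM subproblem is at least $\frac12\tau^2F_{\mathcal W}-4GC\tau$, which is strictly decreasing on $[0,1]$. Its value at $\tau=1$ is attained: take a minimizer of $F$, set all anchors to $C$, and use the slack points to satisfy the equality constraint. Hence every solution of the subproblem has $\tau=1$ and minimizes $F$. Counting the $4G$ indices of $\mathcal W_1$ as well, (7.1) shows that its support has size at most $h$.

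For the full problem, all groups are complete, so the support has size at most $6G\le s$. Also $|\mathcal W_1|=4G\le s$. Finally, $F=0$ when each distinguished candidate and its partner have the value

$$y_t^*=\sigma\ell\sum_{t'=t}^T(1-t'\theta)\tag{7.6}$$

and all ordinary components vanish. Therefore $f^*=-4GC$. □

We next show that an approximate solution reveals a fixed fraction of the distinguished candidates.

**Lemma 7.2.** *If $\mathbf x$ is an $\epsilon$-solution, then in at least $G/4$ groups the distinguished candidate has the strictly largest component.*

*Proof.* Clearly $\mathbf x\ne\mathbf 0$. By (7.3),

$$\tfrac12\tau^2F(\mathbf x/\tau)+4GC(1-\tau)\le4GC\epsilon.$$

Hence $\tau\ge1/2$ and $F(\mathbf x/\tau)\le32GC\epsilon=G\ell\sigma^2/625$. Replace $\mathbf x$ by $\mathbf x/\tau$, which preserves the order of its components.

In chain $c$, put $d_t=y_t-y_t^*$, with $d_{T+1}=0$, and

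$$F_c=\frac1{2\ell}\sum_{t=1}^T(d_t-d_{t+1})^2+\frac12\sum_{t=1}^T\ \sum_{j\ne j(c,t)}x_{ctj}^2.$$

Since $\sum_cF_c\le F(\mathbf x)$, at least half of the chains satisfy $F_c\le2T\ell\sigma^2/625$. In such a chain, the Cauchy–Schwarz inequality gives, for each $t$,

$$|d_t|\le\sqrt{2\ell TF_c}\le0.08\,\sigma\ell T,\qquad\sum_{j\ne j(c,t)}x_{ctj}\le\sqrt{2\ell F_c}\le0.08\,\sigma\ell T.$$

For $t\le\lceil T/2\rceil$, (7.6) gives $y_t^*\ge0.25\,\sigma\ell T$. The distinguished component is then at least $0.09\,\sigma\ell T$, which exceeds every other component of the group. This applies to at least $(\nu/2)(T/2)$ groups. □

The configuration affects only the entries of $\mathbf A$ that pair a candidate with a pool index. Such an entry is $-1/2$ for a distinguished candidate and its own partner, and zero otherwise. This makes the distinguished candidates expensive to find.

**Lemma 7.3.** *Let the configuration be uniformly random. An algorithm that reads at most $2^{-20}G\ell N$ entries, and then names one candidate in each group, names at least $G/4$ distinguished candidates with probability less than $1/2$.*

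*Proof.* Put $\alpha=2^{-20}$. By conditioning on its internal randomness, we may assume that the algorithm is deterministic. We may also assume that it makes exactly $Q\le\alpha G\ell N$ queries.

Call a query a *hit* if it reveals the hidden pair of some group for the first time. The set of query numbers at which hits occur determines all the answers. It therefore determines the output and the hidden pairs of the groups that were hit.

We count the configurations on which the algorithm succeeds with exactly $t$ hits. There are at most $\binom Qt$ choices for the times of the hits, $2^G$ choices for the set of correctly named groups, and $N^{G-t}$ choices for the remaining partners. A distinguished candidate still has to be specified only in groups that were neither hit nor named correctly. There are at most $G-\max\{t,G/4\}$ such groups.

Since $N\ge2G$, the total number of configurations is at least $(\ell N/2)^G$. Using $1/\ell\le\alpha$, the probability of success is at most

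$$4^G\sum_{t=0}^G\binom Qt(\ell N)^{-t}\ell^{-(G/4-t)^+}\le4^G\alpha^{G/4}\sum_{t\ge0}\frac{G^t}{t!}=\left(\frac e8\right)^G<\frac12.\qquad\square$$

It remains to choose the parameters. No attempt has been made to optimize the constants.

**Theorem 7.4.** *There are absolute constants $c_0,c_1>0$ with the following property. Suppose that $c_0\le s\le h\le n$, $C\ge1$, $0<\epsilon\le10^{-4}$, and $C/\epsilon\ge c_0$. Any randomized algorithm that returns an $\epsilon$-solution with probability at least $1/2$ on every problem in $\mathcal K(n,s,h,C)$ must, in the worst case, read at least $c_1n\Phi/\log_2s$ entries of $\mathbf A$.*

*Proof.* By Lemmas 7.1–7.3 and the bound $N\ge n/2$, more than $2^{-21}nG\ell$ entries are needed whenever (7.1) holds.

Take $c_0=2^{36}$, and let $n',s',h',\rho'\ge1$ be $n,s,h,\rho$ divided by $c_0$. Let $\Phi'$ be (1.4) evaluated at these numbers. Then $\Phi'\ge\max\{1,\Phi/c_0^2\}$. Define real numbers

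$$(\nu_0,T_0,\ell_0)=\begin{cases}(s',\,1,\,\rho')&\text{if }\rho'\le h'/s',\\[2pt](1,\,s',\,h')&\text{if }\rho'\ge h's'^2,\\[2pt](s'/\beta,\ \beta,\ h'\beta/s')&\text{otherwise, where }\beta=(s'\rho'/h')^{1/3}.\end{cases}$$

In each case,

$$\nu_0\ge1,\qquad1\le T_0\le\ell_0,\qquad\nu_0T_0\le s',\qquad\nu_0\ell_0\le h',\qquad\ell_0T_0^2\le\rho'.$$

The product $\nu_0T_0\ell_0$ is one of the terms in the minimum that defines $\Phi'$. Raising all three numbers to a common power in $[0,1]$ preserves the displayed inequalities, so we can arrange that $\nu_0T_0\ell_0=\Phi'\le n'$.

Set $\nu=\lfloor\nu_0\rfloor$, $T=\lfloor T_0\rfloor$, $\lambda=\log_2(2T+1)$, and $\ell=2^{20}\lfloor2\ell_0/\lambda\rfloor$. Since $1\le\lambda\le2T\le2\ell_0$, we have $\ell\ge2^{20}$ and

$$2^{20}\ell_0/\lambda\le\ell\le2^{21}\ell_0/\lambda.$$

Therefore

$$6G\le6s'\le s/2,\qquad\nu\ell\lambda\le2^{21}h'\le h/2,\qquad2G\ell+8G\le2^{23}n'\le n,\qquad20000\,\ell T^2\le2^{36}\rho'=\rho,$$

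and (7.1) holds. Finally, $G\ell\ge2^{18}\Phi'/\lambda$ and $\lambda\le\log_2s$, which gives the stated bound. □

Since a column consists of $n$ entries, Theorems 6.1 and 7.4 differ by a factor $O(\log^2n\log s)$.

## 8. The role of the random draws.

Without step 4, RWS is the fully corrective greedy method. One might suspect that this method also accelerates when its iterates are sparse. A variant of the preceding construction shows that it does not satisfy (4.6).

**Proposition 8.1.** *For each integer $T\ge2$, there is a convex quadratic problem* (1.1) *with $n=T^2+T+1$, $\mathbf a=\mathbf 0$, $b=0$, and $\mathbf u=\infty$ that has the following property. Suppose that step* 4 *is omitted, $\mathcal W_1=\emptyset$, and ties in step* 3 *go to the smallest index. Then the first $K=n$ iterates each have at most $3\sqrt K$ nonzero components, and*

$$\Delta_K\ge\max\left\{\frac{LD^2}{400K},\ \frac{\Delta_1}2\right\}.$$

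*Proof.* Use the vectors $\mathbf v_i$ and $\mathbf w_0$ of section 7 with one chain, $\ell=T$, $\sigma=1$, and a pool consisting only of the $T$ partners. Formula (7.4) remains valid. Number the indices group by group, listing first the ordinary candidates, then the distinguished candidate, and then its partner.

Let $\mathbf z$ be a unit vector orthogonal to all these vectors. Put

$$\widetilde{\mathbf w}=\mathbf w_0+T\mathbf z,\qquad\mathbf v_n=\frac{\widetilde{\mathbf w}}{10T^2},\qquad f(\mathbf x)=\frac12\Big\|\sum_{i=1}^nx_i\mathbf v_i-\widetilde{\mathbf w}\Big\|^2.$$

The $\mathbf v_i$ are linearly independent. The unique solution has the single nonzero component $x_n^*=10T^2$. Thus $f^*=0$, $D=10T^2$, and $\Delta_1\le T^2$, and we can take $L=2$. Since $\mathbf x_k^{\mathsf T}\mathbf r_k=0$, every iterate satisfies

$$r_{kn}=2f(\mathbf x_k)/D\le1/5.$$

We claim that the indices enter in their natural order. Suppose that $\mathcal W_k$ consists of the first $t-1$ groups with their partners, together with the first $j$ candidates of group $t$, where $0\le j\le\ell$. By (7.4), the subproblem solution has $\psi_{t'}=1-t'\theta$ for $t'<t$, and it gives each of these $j$ candidates the value

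$$\xi=\frac{1-t\theta}{1+j/\ell}\ge\frac14.$$

If $j<\ell$, then the remaining candidates of group $t$ have $r_{ki}=\xi$, and its partner has $r_{ki}=0$. If $j=\ell$, then the partner has $r_{ki}=\xi$. The candidates of group $t+1$, if there is one, have $r_{ki}=j\xi/\ell-\theta<\xi$. All other indices $i<n$ have $r_{ki}\le0$, and $r_{kn}<\xi$. This proves the claim.

Hence $n\notin\mathcal W_K$, and so $\Delta_K\ge T^2/2$. This is at least $\Delta_1/2$, and it is at least $LD^2/(400K)$ because $K\ge T^2$. Each iterate has at most two nonzero components for each complete group and at most $T$ others, for a total of at most $3T$. □

With this support size and $m=1$, (4.6) would give $\Delta_K=O(LD^2\log^4K/K^2)$, which the greedy iterates violate for large $K$.

## 9. Conclusions.

A working set method for smooth convex minimization with knapsack constraints was obtained by combining greedy selection with reweighted random selection of violators. When the subproblems are solved exactly and their solutions remain sparse, Theorem 4.1 gives, with high probability, an error of order $1/k^3$ after $O(k)$ variables have been added. Under strong convexity, Theorem 5.1 gives a dependence on the cube root of $L/\gamma$. For SVMs with sparse subproblems, Theorems 6.1 and 7.4 determine the worst-case number of kernel evaluations up to logarithmic factors, in the parameter range of Theorem 7.4.

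The lower bound concerns algorithms that treat the kernel as a black box, so it does not exclude gains from the structure of a particular kernel. We have not determined whether a deterministic selection rule can attain the same column count, or how accurately the subproblems must be solved to preserve it. An answer to the second question would allow an iterative solver such as that of [12] to be used in step 1 with a guarantee.
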